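\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Op}{O_{\prec}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{The Geometric Block Model in High Dimensions:\\ Dimension Replaces Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the geometric block model, each of $n$ vertices has a hidden position on the unit sphere of $\mathbb R^d$. Two vertices are joined when their inner product exceeds a threshold that depends on whether they share a community. Let $p$ and $q$ be the edge densities inside and across two communities. In the stochastic block model, recovery requires $n(p-q)$ to be at least of order $\sqrt{np}$. We show that in the geometric block model the threshold is $\sqrt{\min(d,np)}$, up to a factor $n^{o(1)}$, whenever $d$ and $np$ grow polynomially in $n$. Below it no estimator beats random guessing. Above it all labels can be recovered, and in polynomial time outside one exceptional line of exponents. We also show that motif counts do not reach this threshold when $d$ is polynomially smaller than $np$: polynomials in the edge indicators, even of degree $n^{\Omega(1)}$, fail below the threshold of the stochastic block model.
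\end{abstract}

\section{Introduction}
The \emph{stochastic block model} (SBM) splits $n$ vertices into two clusters and joins pairs independently, with probability $p$ inside a cluster and $q$ across clusters. Its basic limit is well understood \cite{abbe}. The signal at a vertex has size $\Delta=n(p-q)$ and the noise has size $\sqrt{np}$. Partial recovery begins at the Kesten--Stigum scale $\Delta\asymp\sqrt{np}$, and exact recovery costs a further factor $\sqrt{\log n}$.

Galhotra, Mazumdar, Pal and Saha \cite{gbm} introduced the \emph{geometric block model} (GBM) to account for transitivity. Vertices have hidden positions on a sphere of any dimension, and nearby vertices are joined, with a larger radius inside clusters than across them. They showed that counting triangles and other small motifs recovers the clusters on the circle at logarithmic degree, where it fails for the SBM. They also noted that a tight analysis becomes harder as the dimension grows. Two questions follow from their work. At given edge densities, how much does hidden geometry help or hurt community detection? And do motif counts extract all that it has to offer?

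The results we know for the GBM treat the dimension as a constant. At logarithmic degree the threshold is known up to constant factors \cite{gbm2}, with improvements on the circle in \cite{chien,yusu}. A spectral method covers dense graphs outside an exceptional set of parameters \cite{abd}. Sharp thresholds are known in related models with observed positions \cite{abs,gnw}. In growing dimension the closest work concerns the Gaussian mixture block model \cite{lischramm,fz}. There the label is encoded in the position, and the exact recovery guarantee of \cite{fz} requires a signal at the SBM scale.

We answer both questions for polynomially growing dimension and degree.
\begin{itemize}[leftmargin=12pt]
\item No estimator has overlap bounded away from zero if $\Delta=o(\sqrt{\min(d,np)})$. This holds for every dimension and every density, with no logarithmic loss.
\item Exact recovery is possible once $\Delta$ exceeds $\sqrt{\min(d,np)}$ by any fixed power of $n$. For example, if $p=1/2$ and $d=\sqrt n$, then $p-q=n^{-3/4+\eps}$ suffices, while the SBM needs $n^{-1/2}$. The advantage of geometry ends at $d\approx np$. This is roughly where positions stop being estimable \cite{maozhang}, and long before geometry stops being detectable \cite{bder}.
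\item Every linear combination of counts of motifs with at most $n^c$ edges is uncorrelated with the clusters if $\Delta$ is polynomially below $\sqrt{np}$, for some $c>0$. So the GBM has a polynomially wide range in which low-degree polynomials fail and an efficient algorithm succeeds. Such separations are known for other problems \cite{zswb,km,jv,smao}.
\end{itemize}

\section{The Geometric Block Model and its Threshold}
\begin{definition}[Geometric block model]
Each vertex $u\in V=\{1,\dots,n\}$ has an independent uniform \emph{state} $(x_u,\sigma_u)\in S^{d-1}\times\{\pm1\}$, its position and label. Put $g_{uv}=\sqrt d\,x_u\cdot x_v$. We observe only the edge indicators
\[
A_{uv}=\ind\{g_{uv}\ge\tau-\delta\sigma_u\sigma_v\}.
\]
The edge densities are $p=\Pr(g_{uv}\ge\tau-\delta)$ and $q=\Pr(g_{uv}\ge\tau+\delta)$, and $\Delta=n(p-q)$.
\end{definition}

This is the two-cluster model of \cite{gbm} with random cluster membership. We assume $p/2\le q<p\le1/2$ throughout, and the parameters are known. The \emph{polynomial regime} means that, for constants $\alpha,\gamma>0$ and $\beta\ge0$,
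\[
np=n^{\alpha+o(1)},\qquad \Delta=n^{\beta+o(1)},\qquad d=n^{\gamma+o(1)}.
\]

\begin{theorem}[Recovery]\label{th:upper}
In the polynomial regime, let $\beta>\frac12\min(\alpha,\gamma)$. Then the two clusters can be recovered exactly with probability $1-n^{-\omega(1)}$. Unless $\beta=\alpha-\gamma/2$, this can be done in polynomial time.
\end{theorem}

\begin{theorem}[Impossibility]\label{th:lower}
There is an absolute constant $C$ such that, for all $n$, all $d\ge2$ and every estimator $\hat\sigma(A)\in\{\pm1\}^n$,
\[
\E\Big(\frac1n\sum_u\hat\sigma_u\sigma_u\Big)^2\le\frac1n+\frac{C\Delta}{\sqrt{\min(d,np)}}.
\]
In particular the overlap tends to zero in the polynomial regime if $\beta<\frac12\min(\alpha,\gamma)$.
\end{theorem}

The count of a motif that specifies at most $D$ edges and non-edges, rooted or not, is a polynomial of degree at most $D$ in $A$. We measure such statistics by their correlation with the labels, as in \cite{sw}.

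\begin{theorem}[Motifs]\label{th:motif}
In the polynomial regime, let $0<c<\frac14\min(\gamma,\alpha-2\beta)$. Uniformly over polynomials $f$ of degree at most $n^c$,
\[
|\E[f(A)\sigma_1\sigma_2]|\le o(1)\,\big(\E f(A)^2\big)^{1/2}.
\]
\end{theorem}

\noindent{\bf Why the dimension replaces the degree.}
A vertex has only $d$ unknown coordinates. One therefore expects all but about $d$ of its edges and non-edges to be predictable from the rest of the graph, and only the unpredictable ones should act as noise. Turning this into an algorithm meets two obstacles. First, the prediction errors are dependent, so the obvious bound on their spectral norm is $d$ and not $\sqrt d$. Second, fitted positions have enough freedom to absorb a signal of $\sqrt d$ edges per vertex. Lemmas \ref{lem:power} and \ref{lem:blind} remove these obstacles.

\section{The Residual Algorithm}
The algorithm predicts each edge from estimated positions, subtracts the prediction, and runs a power iteration on the residual. Every step uses a new, independent predictor. The label signal is common to all steps, while the errors of different steps are rotated at random against each other.

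A \emph{batch} is a set of $m=\lfloor n/\log^2n\rfloor$ vertices. Every call to a subroutine takes new batches, whose union is the \emph{block} of that call. Vertices outside the block are \emph{fresh}. A call returns either a map defined on fresh vertices or a \emph{kernel} defined on pairs of them. These are evaluated from the graph induced on the block and the arguments. Each block will consist of $O(1)$ batches. The integers $L$ and $J_0$ below are large constants depending on $\alpha,\beta,\gamma$. Running time counts real arithmetic and singular value decompositions.

\begin{algorithm}[h]
\caption{Cluster recovery from residuals}\label{alg:main}
\begin{algorithmic}[1]
\FOR{each vertex $w\ne1$}
\STATE Split $V\setminus\{1,w\}$ evenly into $\lceil\log n\rceil$ groups
\FOR{each group, taking batches from that group only}
\STATE Take batches $V_0,\dots,V_L$ and get $h_1,\dots,h_{L+1}$ from $L+1$ calls to \texttt{residual}
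\STATE $v\leftarrow$ a standard Gaussian vector on $V_0$, minus its average
\STATE For $j=1,\dots,L$: $v\leftarrow\big(\sum_{z\in V_{j-1}}v_zh_j(z,u)\big)_{u\in V_j}$, minus its average
\STATE Vote ``same'' if $\sum_{z\in V_L}v_zh_{L+1}(z,u)$ has the same sign at $u=1$ and $u=w$
\ENDFOR
\STATE Put $w$ in the cluster of vertex $1$ if most votes are ``same''
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\bar p=(p+q)/2$. If $\beta>\alpha-\gamma/2$, then \texttt{residual} simply returns $A-\bar p$. The main case is $\gamma/2<\beta<\alpha-\gamma/2$. In that case fix $K=n^a$, with a constant $a>0$ so small that
\begin{equation}\label{eq:K}
K^{10}\le\min\Big(d,\ \frac{np}d,\ \frac1{\delta\sqrt d},\ \frac\Delta{\sqrt d}\Big).
\end{equation}
This is possible because $\delta=n^{\beta-\alpha+o(1)}$, by \eqref{eq:density} below. Set
\[
\kappa=K^{-2},\qquad \eps_*=K^2\max\Big(\frac d{np},\delta\Big),\qquad t_*=K\eps_*,\qquad s_*=K^2\eps_*.
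\]
Let $\eps_0=\kappa$ and $\eps_\ell=\max(\eps_{\ell-1}/K,\eps_*)$. Then $\eps_{\ell_*}=\eps_*$ for some constant $\ell_*$. Fix a smooth nondecreasing $F$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Put
\[
F_s(g)=F\Big(\frac{g-\tau}s\Big),\qquad \phi_s=\E F_s'(g_{12}),\qquad\lambda=\E[g_{12}A_{12}].
\]
The subroutines are as follows.
\begin{description}[leftmargin=12pt]
\item[\texttt{residual}.] Call $\hat g\leftarrow\texttt{predict}(\ell_*)$ and return $h=A-F_{s_*}(\hat g)$.

\item[\texttt{rough}.] Take batches $W_0,U_0$ and put $\bar A(z)=(A_{zw}-\bar p)_{w\in W_0}/(\lambda\sqrt m)$. Let the columns of $Q$ be the top $d$ right singular vectors of the matrix with rows $\bar A(u)$, $u\in U_0$. Return the map $\tilde y(z)=Q^\top\bar A(z)$, replaced by $0$ when its norm exceeds $2$.

\item[\texttt{locate}$(\ell)$.] If $\ell=0$, put $\mu=(A-\bar p)/\lambda$. Otherwise call $\hat g\leftarrow\texttt{predict}(\ell-1)$ and put
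\[
\mu=\hat g+\frac{A-F_s(\hat g)}{\phi_s},\qquad s=K^2\eps_\ell .
\]
Set $\mu(w,w)=\sqrt d$. Call $\tilde y\leftarrow\texttt{rough}$, take a batch $W$, and put
\[
v(z)=\frac{\sqrt d}m\sum_{w\in W}\mu(z,w)\tilde y(w),\qquad H_0=\frac dm\sum_{w\in W}v(w)\tilde y(w)^\top .
\]
Get $H$ by symmetrizing $H_0$ and clipping its eigenvalues to $[1/2,2]$. Return $\tilde y$ and the map $\hat x$, where $\hat x(z)$ is a unit vector in the direction of $H^{-1/2}v(z)$.

\item[\texttt{predict}$(\ell)$.] Call $(\tilde y_i,\hat x_i)\leftarrow\texttt{locate}(\ell)$ for $i=0,\dots,J_0$. For each $i\ge1$ take a batch $U_i$ and find an orthogonal $M$ minimizing $\sum_{u\in U_i}|M\hat x_i(u)-\hat x_{i-1}(u)|^2$. Project $M$, in Frobenius norm, onto the operator norm ball of radius $1/K$ around $\frac dm\sum_{u\in U_i}\tilde y_{i-1}(u)\tilde y_i(u)^\top$. Let $M_i$ be the orthogonal polar factor of the result. Return
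\[
\hat g(z,w)=\sqrt d\;\hat x_0(z)^\top M_1\cdots M_{J_0}\,\hat x_{J_0}(w).
\]
\end{description}

The subroutine \texttt{rough} is the usual spectral embedding \cite{adc,lischramm,fz}. Refining an estimate inside a shrinking margin, as \texttt{locate} does, is familiar from halfspace learning and one-bit compressed sensing \cite{bbz,mm}. The long product in \texttt{predict} makes the errors at its two ends almost independent.

\section{Analysis of the Algorithm}
\subsection{Conventions and tools}
An event is \emph{overwhelming} if it has probability $1-n^{-\omega(1)}$. Following \cite{eky}, we write $X\prec Y$ or $X=\Op(Y)$ if $|X|\le n^\eps Y$ is overwhelming for every fixed $\eps>0$. All our maps and kernels are bounded by $n^{O(1)}$. Such estimates can therefore be averaged over any of the variables, with an additive error $n^{-\omega(1)}$ that we omit.

The fresh vertices $z,w$ have positions $x,y$, and $g=\sqrt d\,x\cdot y$. We write $\E_z$ and $\E_w$ for the average over one state with everything else fixed. On $|g|\le\log n$ the density $\nu(g)\propto(1-g^2/d)^{(d-3)/2}$ is $1+o(1)$ times the standard Gaussian density. Since $p/2\le q$, this gives $0\le\tau=O(\sqrt{\log n})$ and
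\begin{equation}\label{eq:density}
\nu(g)\asymp(1+\tau)p\ \ \text{for }|g-\tau|\le\delta+\frac1{\log n},\qquad \lambda\asymp\phi_s\asymp\frac{p-q}\delta\asymp(1+\tau)p .
\end{equation}

Let $\Pi_j$ be the projection onto spherical harmonics of degree $j$. On functions of a state it acts on each label separately. The dimensions $N_j$ of these spaces increase with $j$, and $N_j\ge(d/j)^j$. Let $G_j$ be the Gegenbauer polynomial with $G_j(1)=1$. We use three standard tools.

\begin{enumerate}[label=(T\arabic*)]
\item \emph{Concentration} \cite{tropp,versh}. Let $v_1,\dots,v_m$ be i.i.d.\ vectors of dimension $n^{O(1)}$ with $|v_i|\prec b$. Then
\[
\sum_i(v_i-\E v_i)\prec\sqrt{m\E|v_1|^2}+b,\qquad\Big\|\sum_iv_iv_i^\top\Big\|\prec m\|\E v_1v_1^\top\|+b^2.
\]
If $d\le m$, the $m\times d$ matrix of positions of a batch has singular values $\sqrt{m/d}\,(1+\Op(\sqrt{d/m}))$.

\item \emph{Hypercontractivity} \cite{beckner}. A harmonic $P$ of degree $j$ has $\|P\|_r\le(r-1)^{j/2}\|P\|_2$ for $r\ge2$. Hence $P(x)\prec\|P\|_2$ for scalar or vector polynomials of bounded degree. By duality with $r=\log n$, we get $\|\Pi_jf\|_2\prec\|f\|_1$ for fixed $j$ and polynomially bounded $f$. In particular $\sqrt d\,\E_w[f(w)y]\prec\|f\|_1$.

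\item \emph{Schur orthogonality} \cite{daixu}. A kernel $k(x\cdot y)$ acts on degree $j$ by a scalar of modulus at most $\|k\|_2/\sqrt{N_j}$. If a random function $f$ has a rotation-invariant law, then
\[
\E f(x,\sigma)f(y,\sigma')=\sum_j\E\langle\Pi_jf(\cdot,\sigma),\Pi_jf(\cdot,\sigma')\rangle\,G_j(x\cdot y).
\]
Hence $\E\langle\Pi_{>J}f,f'\rangle^2\le\E\|f\|_2^2\,\|f'\|_2^2/N_J$ for every fixed $f'$.
\end{enumerate}

Rotating all positions does not change the graph. So for each of our kernels $k$, the random functions $k(z,\cdot)$ and $k(\cdot,w)$ have rotation-invariant laws. Also, by the addition formula, the matrix of $G_j$ on a batch $W$ is the Gram matrix of i.i.d.\ unit vectors with second moment $I/N_j$. For fixed $j$, (T1) gives
\begin{equation}\label{eq:gram}
\big\|(G_j(x_u\cdot x_v))_{u,v\in W}\big\|\prec1+m/d^j .
\end{equation}

\begin{lemma}\label{lem:cov}
Let $f$ be a random function of a state, with a rotation-invariant law, $|f|\le1$ and $\|f\|_1\prec b$, where $b\ge1/n$. Let $W$ be an independent batch and $i\in\{1,2\}$. Given the states of $W$, the vector $((\Pi_{\ge i}f)(w))_{w\in W}$ has a second moment matrix of norm $\Op(b+nb^2/d^i)$.
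\end{lemma}
The proof is in Appendix \ref{app:cov}.

\subsection{From residuals to clusters}
The next lemma shows that a residual of degree $nb$ creates noise of size $\sqrt{nb}+nb/\sqrt d$, whatever the dependence among its entries. For $nb\approx d$ both terms are $\sqrt d$.

\begin{lemma}\label{lem:power}
Let $\theta=n^{-c}$ for a constant $c>0$, and let $1/n\le b\le1$. Suppose the residual kernel satisfies $|h|\le1$ and
\[
\E_z|h(z,w)|\prec b,\qquad \E_z[\sigma_zh(z,w)]=\frac{p-q}2\big(\sigma_w+\Op(\theta^2)\big),\qquad\sqrt{nb}+\frac{nb}{\sqrt d}\prec\theta^2\Delta .
\]
If $L$ is a large enough constant, Algorithm \ref{alg:main} succeeds with overwhelming probability.
\end{lemma}
\begin{proof}
Consider one group. Put $(S_jv)(w)=\frac2{m(p-q)}\sum_{z\in V_{j-1}}v_zh_j(z,w)$. Let $e_j$ be the label vector of $V_j$, centered and scaled to unit length. The average label of a batch is $\Op(n^{-1/2})$, so (T1) gives
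\begin{equation}\label{eq:signal}
(S_je_{j-1})(w)=\big(\sigma_w+\Op(\theta^2)\big)/\sqrt m .
\end{equation}
Now let $v$ be orthogonal to the constants and to $e_{j-1}$, and let $v$ and $V_{j-1}$ be jointly independent of $w$ and of the block of $h_j$. The function $\Pi_0h_j(\cdot,w)$ depends only on the label, so it contributes nothing to $S_jv$. Lemma \ref{lem:cov} with $i=1$ gives
\begin{equation}\label{eq:noise}
\E\big[(S_jv)(w)^2\mid v,V_{j-1}\big]\prec\frac{b+nb^2/d}{\Delta^2}\,|v|^2\prec\frac{\theta^4|v|^2}m .
\end{equation}
Let $T_j$ be $S_j$ evaluated on $V_j$ and then centered. By \eqref{eq:signal}, \eqref{eq:noise} and Markov's inequality, any centered $v$ determined by the earlier steps satisfies, with probability $1-o(1)$,
\begin{equation}\label{eq:step}
T_jv=(v\cdot e_{j-1})\,e_j+O(\theta|v|).
\end{equation}

Starting from $e_0$, this shows that $T_L\cdots T_1$ has norm at least $1/2$ on centered vectors. The iterates $v_0,\dots,v_L$ of the algorithm start from an independent Gaussian vector, so $|v_0|\le n$ and $|v_L|\ge1/n$ with probability $1-o(1)$. Suppose that $|v_j\cdot e_j|<\sqrt\theta\,|v_j|$ for every $j<L$. Then \eqref{eq:step} gives $|v_L|\le(2\sqrt\theta)^Ln<1/n$, a contradiction. So the reverse inequality holds for some $j$, and by \eqref{eq:step} every later iterate $v_i$ makes an angle $O(\sqrt\theta)$ with $\pm e_i$.

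One more use of \eqref{eq:signal} and \eqref{eq:noise} shows that, for $u\in\{1,w\}$, the sign of $(S_{L+1}v_L)(u)$ is $\sigma_u\,\mathrm{sign}(v_L\cdot e_L)$ with probability $1-o(1)$. By rotation invariance this probability does not depend on $x_u$. So, given the states of $1$ and $w$, the votes are independent and each is wrong with probability $o(1)$. The majority is wrong with probability $n^{-\omega(1)}$, and we take a union bound over $w$.
\end{proof}

\subsection{Predicting the edges}
Here and in Section \ref{sec:blind} we assume \eqref{eq:K}. We need the predictor to be accurate also for a vertex whose label has an exaggerated effect. A \emph{probe} $z=(x,t)$ is an imaginary fresh vertex with uniform position $x$ and a fixed $t\in[-t_*,t_*]$. It is joined to $u$ when $\sqrt d\,x\cdot x_u\ge\tau-t\sigma_u$. An ordinary vertex is a probe with $t=\pm\delta$. All estimates are uniform in $t$.

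A \emph{frame} is an orthogonal matrix $O$, determined by the states of a block, that becomes $OR^\top$ when the positions in the block are rotated by $R$.

\begin{lemma}\label{lem:rough}
The output of \textup{\texttt{rough}} has a frame $O$ such that
\begin{equation}\label{eq:rough}
\big\|\E_w(\tilde y(w)-Oy)(\tilde y(w)-Oy)^\top\big\|\prec\kappa^2/d .
\end{equation}
On a fresh batch, the matrix with rows $\tilde y(w)-Ox_w$ has norm $\Op(\kappa\sqrt{m/d})$.
\end{lemma}
\begin{proof}
For a number $\lambda'\prec p-q$ we have
\begin{equation}\label{eq:decomp}
A_{zw}=\bar p+\lambda g+\sigma_z\sigma_w\Big(\frac{p-q}2+\lambda'g\Big)+(\Pi_{\ge2}A_{z\,\cdot})(w).
\end{equation}
Let $T$ be $\sqrt{d/m}$ times the position matrix of $W_0$. Then $\bar A(z)=Tx+r(z)$ with $|r(z)|^2\prec1/p$. By Lemma \ref{lem:cov} with $i=2$,
\[
\|\E_zr(z)r(z)^\top\|\prec\frac1{np}+\frac1{d^2}+\delta^2\prec\frac{\kappa^2}d .
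\]
By (T1), the rows $r(u)$, $u\in U_0$, form a matrix of norm $\Op(\kappa\sqrt{m/d})$. The rows $Tx_u$ form a matrix of rank $d$ with singular values $(1+o(1))\sqrt{m/d}$. By Wedin's $\sin\theta$ theorem, the singular values of $Q^\top T$ are $1+\Op(\kappa)$. Let $O$ be its polar factor. Then \eqref{eq:rough} holds before truncation.

Truncation has probability $\Op(\kappa^2)$ by Markov's inequality. On that event the error is $-Oy$, whose component in any fixed direction is $\Op(d^{-1/2})$. So \eqref{eq:rough} persists. The last claim follows from (T1).
\end{proof}

We say that $(\tilde y,\hat x)$ \emph{has error $\eps$} if some frame $O$ satisfies \eqref{eq:rough} and $\hat x(z)-Ox\prec\eps$ for probes $z$. We say that $\hat g$ \emph{has error $\eps$} if, for a probe $z$ and a fresh vertex $w$,
\begin{equation}\label{eq:pred}
\hat g(z,w)=g+\sqrt d\,\big(\xi_1(z)\cdot y+x\cdot\xi_2(w)\big)+\Op(\eps^2),
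\end{equation}
where $\xi_1,\xi_2\prec\eps$ are bounded functions determined by the block, with $\xi_1(z)\perp x$ and $\xi_2(w)\perp y$. Since $z$ and $w$ are independent, this implies $\hat g-g\prec\eps$.

\begin{lemma}\label{lem:locate}
Write $\mu=g+e$ in \textup{\texttt{locate}}. Let $d/(np)\le s\le1$ and $\kappa s+\sqrt{sd/(np)}\prec\eps\le\kappa$. Suppose that, for probes $z$ and some scalar $\rho(z)\prec\min(s,1/K)$,
\begin{equation}\label{eq:hyp}
e(z,w)\prec\frac1p,\qquad\E_w|e(z,w)|\prec s,\qquad\sqrt d\,\E_w[e(z,w)y]=\rho(z)x+\Op(\eps).
\end{equation}
Then the output has error $\eps$, and $|H^{-1/2}v(z)|=1+\Op(1/K)$.
\end{lemma}
\begin{proof}
Change the output coordinates so that the frame of $\tilde y$ is $I$. We first claim that
\[
\sqrt d\,\E_w[e(z,w)(\tilde y(w)-y)]\prec\kappa s .
\]
Split $e(z,\cdot)$ at a constant degree $J$. The low part has $L^2$ norm $\Op(s)$ by (T2), so \eqref{eq:rough} and Cauchy--Schwarz bound its contribution by $\Op(\kappa s)$. The function $e(z,\cdot)$ is independent of the block of $\tilde y$. So by (T3) the contribution of the high part has second moment at most $n^{O(1)}/N_J$. Since $J$ is arbitrary, Markov's inequality proves the claim.

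Let $\Gamma=\frac dm\sum_{w\in W}\tilde y(w)x_w^\top$, so that $\|\Gamma-I\|\prec\kappa$. We have $\E_we^2\prec s/p$, so (T1) and the claim give
\begin{equation}\label{eq:v}
v(z)=\Gamma x+\rho(z)x+r(z),\qquad r(z)\prec\eps .
\end{equation}
The same holds for $z\in W$, because $e(z,z)=0$. Hence
\[
H_0=\Gamma\Gamma^\top+\frac dm\sum_w\rho(w)x_wx_w^\top+\frac dm\sum_w\rho(w)x_w(\tilde y(w)-x_w)^\top+\frac dm\sum_wr(w)\tilde y(w)^\top .
\]
By Lemma \ref{lem:rough} and $\|BB'\|_F\le\|B\|_F\|B'\|$, the last two terms have Frobenius norm $\Op(\sqrt d\,(\kappa s+\eps))$. Let $\bar\rho$ be the average of $\rho$ over $W$. The second term differs from $\bar\rho I$ by a matrix of squared Frobenius norm
\[
\frac{d^2}{m^2}\sum_{w,w'}\rho(w)\rho(w')\Big((x_w\cdot x_{w'})^2-\frac1d\Big)\prec s^2\Big(\frac{d^2}m+1\Big)\prec d\kappa^2s^2,
\]
by \eqref{eq:gram} with $j=2$. Also $\|\bar\rho(I-\Gamma\Gamma^\top)\|_F\prec\sqrt d\,\kappa s$. Therefore
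\[
\|H_0-(1+\bar\rho)\Gamma\Gamma^\top\|_F\prec\eps\sqrt d .
\]
The matrix $H$ is the projection of $H_0$ onto a convex set that contains $(1+\bar\rho)\Gamma\Gamma^\top$, so it obeys the same bound. On that set the inverse square root is Lipschitz in Frobenius norm. For any matrix $B$ independent of $x$ we have $Bx\prec\|B\|_F/\sqrt d$. With $O=(\Gamma\Gamma^\top)^{-1/2}\Gamma$, equation \eqref{eq:v} now gives
\[
H^{-1/2}v(z)=(1+\rho(z))(1+\bar\rho)^{-1/2}\,Ox+\Op(\eps).
\]
Finally $\|O-I\|\prec\kappa$, so the frame $O$ satisfies \eqref{eq:rough}.
\end{proof}

\begin{lemma}\label{lem:chain}
If \textup{\texttt{locate}}$(\ell)$ has error $\eps=\eps_\ell$, then so does \textup{\texttt{predict}}$(\ell)$.
\end{lemma}
\begin{proof}
Let $O_i$ be the frames and $R_i=O_{i-1}O_i^\top$. The least squares objective at $R_i$ is $\Op(m\eps^2)$. So the minimizer satisfies $\sum_{u\in U_i}|(M-R_i)O_ix_u|^2\prec m\eps^2$, and hence $\|M-R_i\|_F\prec\eps\sqrt d$. By Lemma \ref{lem:rough}, the center of the ball is within $\Op(\kappa)$ of $R_i$, so the ball contains $R_i$. Projection does not increase the Frobenius error. The polar factor is a nearest orthogonal matrix in both norms, so taking it at most doubles each error. Thus, with overwhelming probability,
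\[
O_{i-1}^\top M_iO_i=I+S_i,\qquad\|S_i\|_F\prec\eps\sqrt d,\qquad\|S_i\|\le4/K .
\]
The matrix $P=(I+S_1)\cdots(I+S_{J_0})$ is orthogonal, and $\|P-I\|_F\prec\eps\sqrt d$. Put $\zeta=O_0^\top\hat x_0(z)-x$ and $\zeta'=O_{J_0}^\top\hat x_{J_0}(w)-y$. Then
\[
(\hat g-g)/\sqrt d=\big(P^\top(x+\zeta)-x\big)\cdot y+x\cdot P\zeta'+\zeta\cdot P\zeta' .
\]
The vectors $P^\top(x+\zeta)-x$ and $P\zeta'$ are $\Op(\eps)$. The first is a difference of unit vectors, so its component along $x$ is $\Op(\eps^2)$. For the second, $y\cdot P\zeta'=-|\zeta'|^2/2+(P^\top y-y)\cdot\zeta'\prec\eps^2$. Removing these components gives $\xi_1$ and $\xi_2$.

It remains to show that $\zeta\cdot P\zeta'\prec\eps^2/\sqrt d$. Expand $P$ into $2^{J_0}$ products. The product of all the $S_i$ has norm at most $(4/K)^{J_0}$, which is below $\eps^2/\sqrt d$ for large $J_0$. Every other product omits some $S_i$, and its term is an inner product of two vectors of length $\Op(\eps)$. The left vector depends on $z$, the calls $0,\dots,i-1$ and $U_1,\dots,U_{i-1}$. The right vector depends on $w$, the calls $i,\dots,J_0$ and $U_{i+1},\dots,U_{J_0}$. So they are independent. Rotating all positions on the left rotates the left vector, so its direction is uniform. The inner product is therefore $\Op(\eps^2/\sqrt d)$.
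\end{proof}

The next lemma says that errors in the positions of other vertices mostly average out. It is proved in Appendix \ref{app:avg}. Let $P_x$ be the projection onto $x^\perp$.

\begin{lemma}\label{lem:avg}
Let $\omega=F_s'/\phi_s-1$ with $s_*\le s\le1/K$. Let $\xi$ be a bounded vector function, independent of $x$ and $w$, with $\xi(w)\perp y$ and $\xi(w)\prec\eps$. Then
\[
B(x):=d\,\E_w\big[\omega(g)\,(x\cdot\xi(w))\,P_xy\big]\prec\eps d^{-1/4}.
\]
\end{lemma}

\begin{lemma}\label{lem:induct}
For every $\ell\le\ell_*$, \textup{\texttt{predict}}$(\ell)$ has error $\eps_\ell$.
\end{lemma}
\begin{proof}
By Lemmas \ref{lem:locate} and \ref{lem:chain}, it suffices to check \eqref{eq:hyp}. For $\ell=0$ take $s=1$ and $\eps=\kappa$. The first two bounds are immediate. Here $e$ is a function of $g$ and $\sigma_w$, so $\sqrt d\,\E_w[ey]=\rho x$ exactly, with $\rho=\E_w[gA_{zw}]/\lambda-1\prec t_*$.

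For $\ell\ge1$ take $\eps=\eps_\ell$ and $s=K^2\eps$, so that $t_*\le s\le1/K$. Then $\kappa s=\eps$, and $\sqrt{sd/(np)}\le\eps$ because $\eps\ge\eps_*$. By induction $\hat g$ has error $K\eps=s/K$. Taylor's formula gives
\[
e=\frac{A-F_s(g)}{\phi_s}-\omega(g)(\hat g-g)+\Op\Big(\frac{\ind\{|g-\tau|\le2s\}}{K^2p}\Big).
\]
The window $|g-\tau|\le2s$ has probability $\Op(ps)$, the first term vanishes outside it, and $\E|\omega(g)|\le2$. So $e\prec1/p$ and $\E_w|e|\prec s$. By (T2), $\sqrt d\,\E_w[ey]\prec s$, and we let $\rho(z)$ be its component along $x$.

We now bound the component orthogonal to $x$. The first term of $e$ is a function of $g$ and $\sigma_w$, so it contributes nothing. By (T2), the Taylor remainder contributes $\Op(s/K^2)$ and the remainder in \eqref{eq:pred} contributes $\Op(K^2\eps^2)$. Since $\E\omega(g)=0$, symmetry about $x$ gives
\[
d\,\E_w[\omega(g)(\xi_1\cdot y)y]=-\frac{\E[\omega(g)g^2]}{d-1}\,\xi_1\prec\frac{K\eps}d .
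\]
The term with $\xi_2$ contributes $\Op(K\eps d^{-1/4})$ by Lemma \ref{lem:avg}. All of these are $\Op(\eps)$.
\end{proof}

\subsection{The predictor does not absorb the labels}\label{sec:blind}
Accuracy alone bounds the correlation between the prediction and a label by $\Op(p\eps_*)$, which exceeds the signal $p-q$. To do better we show that the average prediction for a probe is nearly a polynomial of bounded degree in $t$. Such a polynomial cannot be small on $[-t_*,t_*]$ and have a large derivative there. This is the principle of the polynomial method \cite{ns}.

\begin{lemma}\label{lem:blind}
The output of \textup{\texttt{predict}}$(\ell_*)$ satisfies $\E_z[\sigma_zF_{s_*}(\hat g(z,w))]\prec(p-q)/K$.
\end{lemma}
\begin{proof}
Fix the states of the block and of $w$. Put $\Phi(t)=\E_xF_{s_*}(\hat g((x,t),w))-\E F_{s_*}(g)$. The quantity to be bounded is $(\Phi(\delta)-\Phi(-\delta))/2$. By Lemma \ref{lem:induct}, for each $|t|\le t_*$,
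\begin{equation}\label{eq:flat}
\Phi(t)\prec\frac{\eps_*}{s_*}\Pr(|g-\tau|\le2s_*)\prec p\eps_* .
\end{equation}

Write $g_u=\sqrt d\,x\cdot x_u$, where $u$ is $w$ or a vertex of the block. Consider products of boundedly many factors of the forms
\[
g_u,\qquad F_s^{(j)}(g_u)\ \ (s\ge s_*,\ j\text{ bounded}),\qquad\ind\{g_u\ge\tau-t\sigma_u\}.
\]
Call a function of $(x,t)$ \emph{elementary} if it is a linear combination of $n^{O(1)}$ such products, with coefficients of size $n^{O(1)}$ that do not depend on $(x,t)$.

For every constant $B$, each scalar computed for the probe is within $\Op(n^{-B})$ of an elementary function. Indeed, this holds for its edge indicators, and the property is preserved by sums and products. The computation has only two other operations on the probe. One is $F_s(\hat g)$, where $\hat g-g\prec s/K$. Its Taylor expansion about $g$ to order $j$ has error $\Op(K^{-j})$. The other is normalizing a vector of squared length $1+\Op(1/K)$, by Lemma \ref{lem:locate}. There we expand the inverse square root about $1$.

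Now average one product over $x$. It involves a bounded number $r$ of distinct vertices. With overwhelming probability, the Gram matrix $\Gamma$ of every such set of positions is within $1/2$ of $I$. The vector $\mathbf g$ of their variables $g_u$ has density proportional to
\[
(1-\mathbf g^\top\Gamma^{-1}\mathbf g/d)_+^{(d-r-2)/2},
\]
and the derivatives of this density of any fixed order are $O(1)$. The substitution $g_u=g_u'-t\sigma_u$ makes the indicators independent of $t$, and all other factors are smooth at scale $s_*$. So the $j$th derivative in $t$ of the average of an elementary function is at most $C_jn^Cs_*^{-j}$, where $C$ does not depend on $j$. Since $|t|\le s_*/K$, its Taylor polynomial of a large constant degree $J$ has error at most $n^{-B}$.

Thus there is a polynomial $\pi$ of degree $J$ with $\Phi(t)-\pi(t)\prec n^{-B}$ for each $|t|\le t_*$. Take $B$ large. By \eqref{eq:flat}, $\pi\prec p\eps_*$ at $J+1$ equally spaced points of $[-t_*,t_*]$. Lagrange interpolation gives $\pi'\prec p\eps_*/t_*=p/K$ on the whole interval. Hence $\Phi(\delta)-\Phi(-\delta)\prec p\delta/K\prec(p-q)/K$.
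\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Note that $\E_z[\sigma_zA_{zw}]=\sigma_w(p-q)/2$. If $\beta>\alpha-\gamma/2$, the hypothesis of the theorem also gives $\beta>\alpha/2$. Then Lemma \ref{lem:power} applies to $h=A-\bar p$ with $b=p$.

If $\beta<\alpha-\gamma/2$, then $\gamma<\alpha$ and $\beta>\gamma/2$, so we are in the main case. By Lemma \ref{lem:induct}, with overwhelming probability the residual vanishes unless $|g-\tau|\le2s_*$. So we may take $b=ps_*$, and $nb\prec K^4\max(d,\Delta)$. By \eqref{eq:K}, $\sqrt{nb}+nb/\sqrt d\prec\Delta/K$. Together with Lemma \ref{lem:blind}, this verifies the hypotheses of Lemma \ref{lem:power} with $\theta^2=1/K$.

Both algorithms run in polynomial time. The case $\beta=\alpha-\gamma/2$ is treated in Appendix \ref{app:res}.
\end{proof}

\begin{remark}[The exceptional line]
If $\delta=d^{-1/2}$, the edge rule reads $\sqrt d\,(x_u\cdot x_v+\sigma_u\sigma_v/d)\ge\tau$. The label then acts as one more latent coordinate, of the same size as the others. This is why the line $\beta=\alpha-\gamma/2$ is special. We use exhaustive search there, and do not know whether it can be avoided.
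\end{remark}

\begin{remark}[Scope]
The failure probability is $n^{-\omega(1)}$, so Theorem \ref{th:upper} also holds conditionally on the clusters having equal sizes. The constants $L$, $J_0$ and $\ell_*$ grow as $\beta$ approaches the threshold. We have not determined the factor $n^{o(1)}$, and the theorem does not cover $d=n^{o(1)}$.
\end{remark}

\section{Lower Bounds}
Notation introduced in each of the next two proofs is local to it.

\subsection{Arbitrary estimators}
We show that a change in the label of a vertex can be compensated by moving the vertex, along a flow that almost preserves volume.

\begin{proof}[Proof of Theorem \ref{th:lower}]
Reveal all states except that of vertex $1$. Let $\mathrm{TV}$ be the total variation distance between the laws of its neighborhood under the two labels. For every $u\ne1$ we have $\E[\hat\sigma_1\hat\sigma_u\sigma_1\sigma_u]\le\E\,\mathrm{TV}$. By symmetry it suffices to prove $\E\,\mathrm{TV}\le C\Delta/\sqrt k$, where $k=c_0\min(d,np)$ and $c_0$ is a small absolute constant. Using the same position for both labels gives $\E\,\mathrm{TV}\le\Delta$. So we may assume $k\ge1$, and also $\Delta\le\sqrt k$.

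\emph{Scales.} Let $R\pm t_0\le\pi/2$ be the two geodesic connection radii. Let $f(r)\propto\sin^{d-2}r$ be the density of the distance between two uniform points, and put
\[
\Lambda=\sqrt d+d\cot R,\qquad\eta=\frac k{nf(R)}.
\]
We have $(\log f)'=(d-2)\cot r$ and $(\log f)''\le-(d-2)$. Hence $q\le\int_0^Rf\le Cf(R)/\Lambda$. Also $\Delta\ge nf(R)t_0$. Therefore
\begin{equation}\label{eq:scales}
\eta\le Cc_0/\Lambda,\qquad t_0\le\eta\Delta/k\le\eta/\sqrt k .
\end{equation}
Since $1/\sin R\le\Lambda/\sqrt d$, on $|r-R|\le2\eta$ we have $\sin r\ge\frac12\sin R$ and
\[
|\cot r|\le C\Lambda/d,\qquad|\cot'r|\le C\Lambda^2/d,\qquad|(\log f)'(r)|\le C\Lambda,\qquad f(r)\le2f(R).
\]

\emph{The vector field.} Let $x$ be the position of vertex $1$, let $r_u$ be its distance to $x_u$, and let $w_u=\nabla r_u$, a unit tangent vector. For $|t|\le t_0$ put $s_u=r_u-R-t\sigma_u$. Let $\mathcal P_t$ be the law of the set $\{u:s_u\le0\}$ for uniform $x$. The two labels correspond to $t=\pm t_0$. Define
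\[
\psi_u=(1-|s_u|/\eta)_+,\quad\Psi=\diag(\psi_u),\quad G=(w_u\cdot w_v),\quad M=I+\Psi(G-I)\Psi,
\]
\[
a=\Psi M^{-1}\sigma,\qquad X=\sum_ua_uw_u .
\]
If $s_u=0$, then $\psi_u=1$, and so
\[
X\cdot w_u=(\Psi G\Psi M^{-1}\sigma)_u=\big((M-I+\Psi^2)M^{-1}\sigma\big)_u=\sigma_u .
\]
This is exactly the normal velocity of the surface $\{s_u=0\}$ as $t$ increases.

Let $\chi$ be the piecewise linear function of $\|M-I\|$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Then $\chi X$ is a Lipschitz field on the sphere. For any family $\mathcal A$ of neighborhoods, the set of $x$ with neighborhood in $\mathcal A$ is bounded by pieces of the surfaces $\{s_u=0\}$. The divergence theorem gives, for almost every $t$,
\begin{equation}\label{eq:flow}
\Big|\frac{d}{dt}\mathcal P_t(\mathcal A)\Big|\le\E_x|\dv(\chi X)|+\sum_uf(R+t\sigma_u)\Pr\nolimits_x(\chi<1\mid s_u=0).
\end{equation}
The right side does not depend on $\mathcal A$. We show that its mean over the revealed states is at most $C\sqrt k/\eta$. Integrating over $t$ and using \eqref{eq:scales} then gives $\E\,\mathrm{TV}\le C\Delta/\sqrt k$.

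\emph{The good event.} Fix $x$. The triples $(\sigma_u,s_u,w_u)$ are i.i.d., and $w_u$ is a uniform tangent direction independent of $(\sigma_u,s_u)$. Call $u$ active if $|s_u|<\eta$. Only active indices matter, so we restrict all matrices to them. Their number $N$ is binomial with mean at most $4k$. The event
\[
\mathcal G=\{N\le10k,\ \|G-I\|<1/4\}
\]
fails with probability at most $Ce^{-ck}$, even given $s_u=0$ for one $u$. This follows from the Chernoff bound and the standard estimate for singular values of at most $10c_0d$ random unit vectors \cite{versh}. On $\mathcal G$ we have $\chi=1$ near $x$. So the sum in \eqref{eq:flow} has mean at most $C(k/\eta)e^{-ck}$.

\emph{The divergence.} Work on $\mathcal G$. Let $\partial_j$ be the derivative along $w_j$, and let $\varrho_u=\cot r_u$. On the tangent space, $\nabla w_u=\varrho_u(I-w_uw_u^\top)$. Hence, almost everywhere,
\begin{align*}
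\dv X&=(d-2)\,\varrho\cdot a+\sum_j(\partial_ja)_j,\\
\partial_j\Psi&=\diag(\psi_u'G_{uj}),\qquad|\psi_u'|=1/\eta,\\
\partial_jG_{uv}&=\varrho_u(G_{jv}-G_{ju}G_{uv})+\varrho_v(G_{ju}-G_{jv}G_{uv}).
\end{align*}
The product rule splits $\partial_ja$ into four terms. Three have the form $B(\partial_j\Psi)B'\sigma$, where $B,B'$ have bounded norm and depend only on the pairs $(s_u,w_u)$. Each contributes
\[
\sum_u\psi_u'\,(GB)_{uu}\,(B'\sigma)_u,
\]
a linear form in $\sigma$ whose coefficient vector has norm at most $C\sqrt k/\eta$. The fourth term is $-B(\partial_jG)a$ with $B=\Psi M^{-1}\Psi$. It contributes
\[
-\varrho^\top\big[BG-\diag(GB)\,G+\tr(GB)\,I-\diag(GBG)\big]a .
\]
Together with $(d-2)\varrho\cdot a$, this has the form $\varrho^\top T\sigma$, where $\|T\|\le Cd$ and $T$ depends only on the pairs $(s_u,w_u)$. Replace $\varrho_u$ by $\cot(R+s_u)$. The error is at most $CNt_0\Lambda^2\le C\sqrt k/\eta$. What remains is a linear form in $\sigma$ with coefficient norm at most $C\sqrt N\Lambda\le C\sqrt k/\eta$.

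Given the pairs $(s_u,w_u)$, the active labels are independent, with means of size at most $C\Lambda t_0\le C/\sqrt k$. So each of these linear forms has expected modulus at most a constant times its coefficient norm. Thus $\E[|\dv X|;\mathcal G]\le C\sqrt k/\eta$.

Off $\mathcal G$ we still have $\|M^{-1}\|\le2$ wherever $\chi>0$. The same formulas then give $|\dv(\chi X)|\le CN^C/\eta$. By Cauchy--Schwarz, this event contributes at most $C/\eta$.
\end{proof}

\subsection{Motif counts}
We construct a random variable of small norm that has almost the same correlation as $\sigma_1\sigma_2$ with every motif. Dual certificates of this kind were used for low-degree estimation in \cite{sohnwein}.

\begin{proof}[Proof of Theorem \ref{th:motif}]
Let $D=\lfloor n^c\rfloor$. Write $f=\sum_Hc_HA^H$, where $H$ ranges over sets of at most $D$ pairs and $A^H=\prod_{e\in H}A_e$. Constants may depend on $\alpha,\beta,\gamma$.

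\emph{Step 1: $\max_H|c_H|\le n^{CD^2}\|f\|_2$.} Choose $H$ maximizing $|c_H|n^{3|H|}$. The iterated difference of $f$ in the variables of $H$ is $\sum_{H'\supseteq H}c_{H'}A^{H'\setminus H}$, which always has modulus at least $|c_H|/2$. So, for each setting of the other edges, some setting of the edges in $H$ gives $|f|\ge2^{-D-1}|c_H|$.

Let $S$ be the set of the $j\le2D$ vertices of $H$, and fix all labels. The positions of $S$ are the rows of $\Gamma^{1/2}U$, where $\Gamma$ is their Gram matrix and $U$ is an independent uniform orthonormal $j$-frame. The off-diagonal entries of $\Gamma$ have density proportional to $(\det\Gamma)^{(d-j-1)/2}\le1$. Consider the box in which each $g_{uv}$, $u,v\in S$, is within $n^{-3}$ of its threshold. On this box,
\[
(\det\Gamma)^{(d-j-1)/2}\ge\exp(-d\|\Gamma-I\|_F^2)\ge n^{-CD^2}.
\]
So each orthant of the box has probability at least $n^{-CD^2}$, and the orthants realize all graphs on $S$.

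As $\Gamma$ varies in the box, each $g_{uw}$ with $u\in S$, $w\notin S$ moves by at most $Cjn^{-3}$. With probability $1-o(1)$ over $U$ and the other positions, no edge leaving $S$ changes. Then $|f|\ge2^{-D-1}|c_H|$ on some orthant. This gives $|c_H|\le n^{CD^2}\|f\|_2$, and every other coefficient is at most $n^{3D}|c_H|$ in modulus.

\emph{Step 2: imitating a change of label.} Let $J=C_0D^2$ for a large constant integer $C_0$, and let $b=1/\log n$. The choice of $c$ ensures
\[
J\le\sqrt d,\qquad\delta J^2=o(b),\qquad J^2\Delta^2\log n=o(np).
\]
Fix the labels and $u\ne1$. Let $\theta=\tau-\delta\sigma_1\sigma_u$ and $\theta'=\tau+\delta\sigma_1\sigma_u$. Let $I$ be an interval of length $b$ with endpoint $\theta$. Expanding in Legendre polynomials shows that every polynomial $P$ of degree at most $J$ satisfies $|P|\le CJb^{-1/2}\|P\|_{L^2(I)}$ within distance $b/J^2$ of $I$. By the Riesz representation theorem there is a function $\rho$, supported on $[\theta-b,\theta+b]$, such that for all these $P$,
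\[
\int_{\theta-b}^\theta\rho P=-\int_\theta^{\theta+b}\rho P=\int_\theta^{\theta'}P\nu,\qquad\int\rho^2\le\frac{CJ^2(p-q)^2}b .
\]
Put $\ell_u=1+\rho/\nu$. Then both
\begin{equation}\label{eq:orth}
\ell_u(g)-1\qquad\text{and}\qquad\ell_u(g)\ind\{g\ge\theta\}-\ind\{g\ge\theta'\}
\end{equation}
are orthogonal in $L^2(\nu)$ to all polynomials of degree at most $J$. By \eqref{eq:density}, $\E\ell_u^2=1+o(1/n)$. By (T3), the kernels \eqref{eq:orth} have operator norm at most $CN_J^{-1/2}\le Cd^{-J/4}$. The variables $g_{1u}$ are independent, so $\mathcal L=\prod_{u\ne1}\ell_u(g_{1u})$ satisfies $\E(\mathcal L-1)^2=o(1)$.

\emph{Step 3: the certificate.} Let $A'$ be the graph obtained by flipping $\sigma_1$. We claim that
\[
|\E[\mathcal LA^H-A'^H\mid\sigma]|\le CDd^{-J/4}.
\]
Integrate out the vertices other than $1$ and those of $H$. Then exchange the factors on the pairs $\{1,u\}$ one at a time. Each difference is the mean of one of the kernels \eqref{eq:orth} at $g_{1u}$, times a function not involving $x_u$, times an indicator not involving $x_1$. The middle function has $L^2$ norm $O(1)$. Conditioning on all positions except $x_1,x_u$ and using the operator norm bound proves the claim.

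Since $\E[\sigma_1\sigma_2A'^H]=-\E[\sigma_1\sigma_2A^H]$, the variable $Z=\frac12\sigma_1\sigma_2(1-\mathcal L)$ satisfies $|\E[(\sigma_1\sigma_2-Z)A^H]|\le CDd^{-J/4}$. There are at most $n^{2D}$ sets $H$. By Step 1,
\[
|\E[f\sigma_1\sigma_2]|\le\big(\|Z\|_2+n^{CD^2}d^{-J/4}\big)\|f\|_2,
\]
where $C$ does not depend on $C_0$. For large $C_0$ the bracket is $o(1)$.
\end{proof}

\begin{remark}
For $\gamma/2<\beta<\alpha/2$, Theorems \ref{th:upper} and \ref{th:motif} both apply, and the algorithm runs in polynomial time. Theorem \ref{th:motif} covers polynomial statistics, including walk counts of length up to $n^c$. It does not cover rules that sharply threshold a count and then aggregate the results. Our algorithm likewise relies on a steep function, namely $F_s$.
\end{remark}

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:cov}}\label{app:cov}
\begin{proof}
By (T3), the second moment matrix is a sum of entrywise products $\sum_{j\ge i}Q_j\circ\mathbf G_j$. Here $\mathbf G_j$ is the matrix in \eqref{eq:gram}, and $Q_j$ is positive semidefinite with diagonal at most $2\E\|\Pi_jf\|_2^2$. Schur's inequality bounds the norm by
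\[
2\sum_{j\ge i}\E\|\Pi_jf\|_2^2\;\|\mathbf G_j\|.
\]
For a constant $J$, the terms with $j\le J$ contribute $\Op(b^2(1+m/d^i))$, by (T2) and \eqref{eq:gram}.

For the other terms use Laplace's formula $G_j(t)=\E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform point of $S^{d-2}$. The base has modulus at most $1$. So for all $j>J$ and $t\prec d^{-1/2}$,
\[
|G_j(t)|\le\E(t^2+\zeta^2)^{J/2}\prec d^{-J/2}.
\]
For large $J$, it follows that $\sup_{j>J}\|\mathbf G_j\|\le2$ with overwhelming probability. These terms then contribute at most $4\E\|f\|_2^2\prec b$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:avg}}\label{app:avg}
\begin{proof}
Let $w'$ be an independent copy of $w$, and mark its quantities with primes. Then
\[
\E_x|B(x)|^2=\E_{w,w'}\E_x\big[\omega(g)\omega(g')\;d(x\cdot\xi)(x\cdot\xi')\;(d\,y\cdot y'-gg')\big].
\]
We have $y\cdot y'\prec d^{-1/2}$. The projections of $\xi$ and $\xi'$ onto the span of $y,y'$ are $\Op(\eps/\sqrt d)$, and that of $x$ is $\Op(d^{-1/2})$. Given $g$ and $g'$, the rest of $x$ is uniform on a sphere in the orthogonal complement. Hence
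\[
\E_x\big[d(x\cdot\xi)(x\cdot\xi')\mid g,g'\big]=\xi\cdot\xi'+\Op(\eps^2/d).
\]
On $|g|,|g'|\le\log n$, the joint density of $(g,g')$ is $\nu(g)\nu(g')(1+\Op(d^{-1/2}))$. Since $\E\omega=0$ and $\E|\omega|\le2$, we get $\E_x|\omega(g)\omega(g')|\prec1$ and $\E_x\,\omega(g)\omega(g')\prec d^{-1/2}$. Therefore
\[
\E_x|B|^2=\E_{w,w'}[k(y\cdot y')\,\xi\cdot\xi']+\Op(\eps^2/\sqrt d),
\]
where
\[
k(y\cdot y')=\E_x[\omega(g)\omega(g')(d\,y\cdot y'-gg')]\prec1 .
\]
The kernel $k$ has mean zero, because $d\,y\cdot y'-gg'=d\,P_xy\cdot P_xy'$ and $\E_y[\omega(g)P_xy]=0$. By (T3) its operator norm is $\Op(d^{-1/2})$. Thus $\|B\|_2\prec\eps d^{-1/4}$.

To get a pointwise bound, replace $\omega$ by its projection onto polynomials of degree at most a constant $J$. This turns $B$ into a polynomial in $x$ of degree at most $J+3$, to which (T2) applies. By (T3), the change in $B$ has $L^2$ norm at most $n^{O(1)}N_J^{-1/2}$. Since $J$ is arbitrary, Markov's inequality finishes the proof.
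\end{proof}

\subsection{The exceptional line}\label{app:res}
\begin{proof}[Proof of Theorem \ref{th:upper} for $\beta=\alpha-\gamma/2$]
Here $\gamma<\alpha$ and $\delta\sqrt d=n^{o(1)}$. Let $\theta=n^{-c}$ for a small constant $c>0$. Form the matrix with rows $\bar A(u)$ as in \texttt{rough}. Let $Y$ and $\sigma$ be the position matrix and label vector of $W_0$.

In \eqref{eq:decomp}, count the term $\sigma_z\sigma_w(p-q)/2$ as part of the signal. The signal matrix then has rank $d+1$, and its nonzero singular values are at least $n^{-o(1)}\sqrt{m/d}$. The remaining rows have second moment of norm $\Op(1/(np)+1/d^2+\delta^2/d)$. As in Lemma \ref{lem:rough}, they form a matrix of norm $\Op(\theta^2\sqrt{m/d})$. So the span of the top $d+1$ right singular vectors makes an angle $\Op(\theta^2)$ with the span of $\sigma$ and the columns of $Y$.

Search for a vector $s\in\{\pm1\}^m$ within distance $\theta\sqrt m$ of the former span. One exists, namely $\sigma$. Any such vector can be written as
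\[
s=a\sigma+\sqrt d\,Yu+O(\theta\sqrt m),\qquad a\in\mathbb R,\ u\in\mathbb R^d .
\]
Slabs in $\mathbb R^d$ have VC dimension $O(d)=o(m)$. By uniform convergence \cite{versh}, with probability $1-o(1)$ the following holds for all $u\ne0$: any four intervals of length $|u|/100$ contain at most half of the entries of $\sqrt d\,Yu$. The vector $s-a\sigma$ takes at most four values, so $|u|=O(\theta)$. Hence $s=a\sigma+O(\theta\sqrt m)$ with $|a|=1+o(1)$.

In each group of Algorithm \ref{alg:main}, replace the power iteration by this search. That is, take $V_L=W_0$, let $v_L$ be $s$ minus its average, and use $h_{L+1}=A-\bar p$. Estimate \eqref{eq:signal} holds because $\beta>\alpha/2$. The component of $v_L$ orthogonal to $e_L$ has norm $O(\theta\sqrt m)$. By the first bound in \eqref{eq:noise} with $b=p$, its contribution has second moment $\Op(\theta^2)$. So each vote is correct with probability $1-o(1)$, and the proof ends as in Lemma \ref{lem:power}.
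\end{proof}

\end{document}
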